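# A Short Proof of a Corrected Linear Convergence Theorem for the Multiple-Sets Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tian, Shi and Chen stated that their simultaneous sub-gradient projection algorithm (SSPA) converges linearly for a consistent multiple-sets split feasibility problem (MSSFP). Their hypotheses are bounded linear regularity of the problem, together with a focusing condition and an interior condition in the image space. As printed, the statement is false, and we give a counterexample in the plane. Under the same hypotheses, we prove that the SSPA converges linearly to a solution if and only if the distance from the iterates to the constraint set in the domain is bounded by a multiple of the residual plus a geometrically decaying term. This condition follows from the inequality that the original proof uses without justification. It also follows from a Slater condition in the domain. The proof is short and uses only elementary properties of projections.

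**Keywords:** multiple-sets split feasibility problem; sub-gradient projection; linear convergence; bounded linear regularity; counterexample

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2$, a bounded linear operator $A:H_1\to H_2$, and nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x\in C$ with $Ax\in Q$. Its standard solver is Byrne's CQ algorithm [2]:

$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big).$$

Wang et al. [3] obtained a linear rate for algorithms of this form from an error bound on $C$, called the bounded linear regularity property.

Censor et al. [4] passed to the multiple-sets split feasibility problem (MSSFP):

$$\text{find } x\in C=\bigcap_{i=1}^t C_i\quad\text{with}\quad Ax\in Q=\bigcap_{i=1}^t Q_i, \tag{1}$$

where all $C_i\subseteq H_1$ and $Q_i\subseteq H_2$ are closed and convex. Families of different lengths are padded with copies of the whole space. Censor, Motova and Segal [5] solved (1) by simultaneous projections onto half-spaces containing these sets. Tian, Shi and Chen [6] studied a variable-step version, the SSPA. Their main result [6, Theorem 1] asserts linear convergence under the bounded linear regularity property and conditions (a) and (b) of Theorem 1 below.

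**That assertion is false as printed.** Inequality (23) of [6] applies the error bound at $x_n$, although it is assumed only at points of $C$. The CQ iterates stay in $C$, but the SSPA iterates need not. Our Example 1 satisfies every hypothesis of [6], yet $x_n$ is at distance at least $1/(n+3)$ from the solution set for all $n\ge1$.

We therefore prove a corrected theorem. It keeps the hypotheses of [6] and adds one condition, which is also necessary for the conclusion. It thus covers every instance in which the printed theorem is true, including all those in which inequality (23) of [6] holds. It also allows any starting point and the step-size range of [5], which contains that of [6].

The strategy of combining Fejér monotonicity with an error bound is classical; see Gubin, Polyak and Raik [7] and Bauschke and Borwein [8]. Cegielski, Reich and Zalas developed it into a calculus of regular operators [9], which they applied to CQ-type methods through Landweber operators and the closed range theorem [10]. Dey, Gibali and Reich [11] recently used the strategy for a related gradient method under a quadratic growth condition.

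We follow the same strategy, and our simplification is to express every estimate through a single residual. Descent then takes one application of the Cauchy–Schwarz inequality. We need neither the operator calculus of [9,10] nor the convex-combination identity, residual quotients and product estimates of [6]. The one geometric lemma, which [6] quotes, is proved here in a few lines.

Section 2 fixes notation and proves that lemma. Section 3 contains the algorithm, the corrected theorem and its consequences. Section 4 gives two counterexamples to the printed statement.

## 2. Preliminaries

In a real Hilbert space $H$, we write $\mathbf B$ and $\overline{\mathbf B}$ for the open and closed unit balls. For a nonempty closed convex set $D\subseteq H$, let $P_D$ be the projection onto $D$ and let $d_D(x)=\|x-P_Dx\|$. The function $d_D$ is $1$-Lipschitz. We use the standard inequality $\langle x-P_Dx,z-P_Dx\rangle\le0$, valid for $z\in D$, in the form:

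$$\langle x-P_Dx,\;x-z\rangle\ge d_D^2(x)\quad\text{for all }x\in H,\ z\in D. \tag{2}$$

The solution set $S:=C\cap A^{-1}Q$ of (1) is always assumed to be nonempty. The notation $a_n=O(b_n)$ means that $a_n\le Kb_n$ for some constant $K$ and all large $n$. A sequence $\{x_n\}$ *converges linearly* to $x^*$ if $\|x_n-x^*\|=O(\sigma^n)$ for some $\sigma\in(0,1)$.

**Definition 1** ([3,6]). *MSSFP (1) has the bounded linear regularity property if, for every $r>0$, some $\tau_r>0$ satisfies:*

$$\tau_r\,d_S(x)\le d_Q(Ax)\quad\text{for all }x\in C\cap r\mathbf B. \tag{3}$$

The next lemma and its convexity argument go back to [7]; see also [8, Section 5].

**Lemma 1.** *Let $D_1,\dots,D_t\subseteq H$ be closed convex sets with intersection $D$. Suppose that $z\in D_k$ and that $z+\rho\overline{\mathbf B}\subseteq D_i$ for all $i\ne k$, where $\rho>0$. Then:*

$$d_D(y)\le\Big(1+\frac{2\|y-z\|}{\rho}\Big)\max_i d_{D_i}(y)\quad\text{for all }y\in H.$$

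**Proof.** Put $\delta=\max_i d_{D_i}(y)$ and $p_i=P_{D_i}y$. We may assume $\delta>0$. Since $\|p_k-p_i\|\le2\delta$, the point $z_i=z+\frac{\rho}{2\delta}(p_k-p_i)$ lies in $D_i$ for every $i$, including $i=k$. By convexity,

$$w:=\frac{\rho p_k+2\delta z}{\rho+2\delta}=\frac{\rho p_i+2\delta z_i}{\rho+2\delta}$$

lies in every $D_i$. Hence $d_D(y)\le\|y-w\|\le(\rho\delta+2\delta\|y-z\|)/\rho$. □

## 3. Main Results

As in [6], write $C_i=\{x:c_i(x)\le0\}$ and $Q_i=\{y:q_i(y)\le0\}$. Here $c_i$ and $q_i$ are real-valued sub-differentiable convex functions whose sub-differentials are bounded on bounded sets. Given $x_n$, choose $\xi_{i,n}\in\partial c_i(x_n)$ and $\eta_{i,n}\in\partial q_i(Ax_n)$, and set:

$$C_{i,n}:=\{x\in H_1: c_i(x_n)+\langle\xi_{i,n},x-x_n\rangle\le0\},$$

$$Q_{i,n}:=\{y\in H_2: q_i(Ax_n)+\langle\eta_{i,n},y-Ax_n\rangle\le0\}.$$

These sets are closed and convex, and the sub-gradient inequality gives $C_i\subseteq C_{i,n}$ and $Q_i\subseteq Q_{i,n}$. Theorem 1 uses nothing else about their construction.

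---

**Algorithm 1** (SSPA). From any $x_0\in H_1$, iterate:

$$x_{n+1}=x_n-\gamma_n\sum_{i=1}^t\alpha_i\big[(I-P_{C_{i,n}})x_n+A^*(I-P_{Q_{i,n}})Ax_n\big],$$

where $\alpha_i>0$, $\sum_i\alpha_i=1$, and:

$$0<\liminf_{n\to\infty}\gamma_n\le\limsup_{n\to\infty}\gamma_n<\frac2L,\qquad L:=1+\|A\|^2. \tag{4}$$

---

The version in [6] requires $x_0\in C$ and $\limsup\gamma_n<\min\{1,1/\|A\|^2\}$. It is a special case, since $\min\{1,1/\|A\|^2\}\le2/L$.

Define the *residual* $e_n\ge0$ by:

$$e_n^2:=\sum_{i=1}^t\alpha_i\big[d^2_{C_{i,n}}(x_n)+d^2_{Q_{i,n}}(Ax_n)\big].$$

**Theorem 1.** *Let MSSFP (1) be consistent and have the bounded linear regularity property, and let Algorithm 1 generate $\{x_n\}$. Assume that:*

*(a) $\{Ax_n\}$ is linearly focusing: for some $\beta>0$, we have $\beta\,d_{Q_i}(Ax_n)\le d_{Q_{i,n}}(Ax_n)$ for all $i$ and $n$;*

*(b) $Q_k\cap\operatorname{int}\big(\bigcap_{i\ne k}Q_i\big)\ne\emptyset$ for some $k$.*

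*Then $\{x_n\}$ converges linearly to a point of $S$ if and only if:*

*(c) $d_C(x_n)=O(e_n+\theta^n)$ for some $\theta\in(0,1)$.*

**Proof.** Condition (c) is necessary because $d_C(x_n)\le\|x_n-x^*\|$ for every $x^*\in S$. We prove that it is sufficient. By (4), there is $\varepsilon>0$ such that $\gamma_n>0$ and $\gamma_n(2-L\gamma_n)\ge\varepsilon$ for all large $n$. All estimates below are for large $n$.

*Descent.* Put $\Psi_i=(I-P_{C_{i,n}})x_n$, $\Phi_i=(I-P_{Q_{i,n}})Ax_n$ and $g=\sum_i\alpha_i(\Psi_i+A^*\Phi_i)$. For $z\in S$, inequality (2) and the Cauchy–Schwarz inequality give, respectively:

$$\langle g,x_n-z\rangle=\sum_i\alpha_i\big[\langle\Psi_i,x_n-z\rangle+\langle\Phi_i,Ax_n-Az\rangle\big]\ge e_n^2,$$

$$\|g\|\le\sum_i\alpha_i\big(\|\Psi_i\|+\|A\|\,\|\Phi_i\|\big)\le\sqrt L\,e_n.$$

Since $x_{n+1}=x_n-\gamma_ng$, expanding the square yields:

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\varepsilon e_n^2\quad\text{for all }z\in S. \tag{5}$$

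In particular, $\{x_n\}$ is bounded, and hence so are $\{Ax_n\}$ and $\{P_Cx_n\}$.

*Error bound.* By (b), Lemma 1 applies to the sets $Q_i$. Together with (a), it gives:

$$d_Q(Ax_n)=O\big(\max_i d_{Q_i}(Ax_n)\big)=O(e_n). \tag{6}$$

Now apply (3) at the points $P_Cx_n\in C$. For some $\tau>0$ independent of $n$:

$$d_S(x_n)\le d_C(x_n)+\frac{d_Q(AP_Cx_n)}{\tau}\le\Big(1+\frac{\|A\|}{\tau}\Big)d_C(x_n)+\frac{d_Q(Ax_n)}{\tau}. \tag{7}$$

*Rate.* By (6), (7) and (c), we have $d_S^2(x_n)\le K(e_n^2+\theta^{2n})$ for some $K$. Enlarge $K$ so that $1-\varepsilon/K=\sigma^2$ with $\sigma\in(\theta,1)$. Taking $z=P_Sx_n$ in (5), we get:

$$d_S^2(x_{n+1})\le d_S^2(x_n)-\varepsilon e_n^2\le\sigma^2d_S^2(x_n)+\varepsilon\theta^{2n}.$$

Divide by $\sigma^{2n+2}$ and sum over $n$. Since $\sum_n(\theta/\sigma)^{2n}<\infty$, it follows that $d_S(x_n)=O(\sigma^n)$. For $m\ge n$, inequality (5) also gives:

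$$\|x_m-x_n\|\le\|x_m-P_Sx_n\|+\|x_n-P_Sx_n\|\le2d_S(x_n).$$

Thus $\{x_n\}$ is a Cauchy sequence. Its limit $x^*$ lies in the closed set $S$, and $\|x_n-x^*\|\le2d_S(x_n)=O(\sigma^n)$. □

We next give three sufficient conditions for (c). The first is inequality (23) of [6], so case (i) is the statement that the original argument supports. The third involves only the functions $c_i$.

**Corollary 1.** *Let MSSFP (1) be consistent and have the bounded linear regularity property, and assume (a) and (b). Then Algorithm 1 converges linearly to a point of $S$ in each of the following cases:*

*(i) there is $\nu>0$ with $\nu\,d_S(x_n)\le d_Q(Ax_n)$ for all large $n$;*

*(ii) there is $\beta'>0$ with $\beta'd_{C_i}(x_n)\le d_{C_{i,n}}(x_n)$ for all $i$ and $n$, and $C_k\cap\operatorname{int}\big(\bigcap_{i\ne k}C_i\big)\ne\emptyset$ for some $k$;*

*(iii) there is $z\in H_1$ with $c_i(z)<0$ for all $i$.*

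**Proof.** The boundedness of $\{x_n\}$ and estimate (6) were obtained without (c). We show in each case that $d_C(x_n)=O(e_n)$.

In case (i), this follows from $d_C\le d_S$ and (6). In case (ii), it follows from Lemma 1 applied to the sets $C_i$.

In case (iii), we use the usual Slater argument (compare [10, Example 2.10]). Put $\kappa=-\max_ic_i(z)>0$ and $h_n=\max\{0,c_1(x_n),\dots,c_t(x_n)\}$. By convexity, $(\kappa x_n+h_nz)/(\kappa+h_n)\in C$, so $d_C(x_n)\le h_n\|x_n-z\|/\kappa$. The definition of $C_{i,n}$ gives:

$$c_i(x_n)\le\langle\xi_{i,n},x_n-P_{C_{i,n}}x_n\rangle\le\|\xi_{i,n}\|\,d_{C_{i,n}}(x_n).$$

The sub-gradients $\xi_{i,n}$ are bounded, so $h_n=O(e_n)$. □

Taking $t=1$ gives the corresponding version of [6, Corollary 1] for the SFP. Put $\bar S=C\times Q$, $G(x,y)=Ax-y$ and $\Gamma=\bar S\cap\ker G$.

**Corollary 2.** *Suppose that $\Gamma\neq\emptyset$ and that, for every $r>0$, some $\tau_r>0$ satisfies $\tau_rd_\Gamma(w)\le\|Gw\|$ on $\bar S\cap r\mathbf B$. Let the sets $S_n\supseteq\bar S$ be closed and convex, and let $\{\gamma_n\}$ satisfy (4) with $L=1+\|G\|^2$. Then, for any $w_0\in H_1\times H_2$, the iteration*

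$$w_{n+1}=w_n-\gamma_n\big[(I-P_{S_n})w_n+G^*Gw_n\big]$$

*converges linearly to a point of $\Gamma$ if and only if $d_{\bar S}(w_n)=O\big(d_{S_n}(w_n)+\|Gw_n\|+\theta^n\big)$ for some $\theta\in(0,1)$.*

**Proof.** The proof of Theorem 1 holds for arbitrary closed convex supersets $C_{i,n}\supseteq C_i$ and $Q_{i,n}\supseteq Q_i$. Apply it to the operator $G$ with $t=1$, $C_1=\bar S$, $C_{1,n}=S_n$ and $Q_1=Q_{1,n}=\{0\}$. Condition (a) holds with $\beta=1$, and (b) holds because an intersection over no indices is the whole space. □

## 4. Numerical Examples

Both examples satisfy all the hypotheses of [6, Theorem 1], and neither converges linearly to a solution. The iterates are estimated exactly, without machine computation.

In both, $H_2=\mathbb R$ and $q_i(y)=y$ for all $i$. Thus $Q_{i,n}=Q_i=Q=(-\infty,0]$, condition (a) holds with $\beta=1$, and (b) holds for every $k$. We will have $\|A\|^2=2$ and $x_0\in C$. We take $\gamma_n=\frac14<\min\{1,1/\|A\|^2\}$ and write $y_+=\max\{y,0\}$.

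**Example 1.** Let $H_1=\mathbb R^2$ and $A(u,v)=u-v$. For any $t\ge1$ and any admissible weights, let $c_i(u,v)=\varphi(v)$ for all $i$, where:

$$\varphi(v)=\begin{cases}v\,e^{-1/v},&v>0,\\0,&v\le0.\end{cases}$$

For $v>0$, we have $\varphi'(v)=(1+1/v)e^{-1/v}$ and $\varphi''(v)=v^{-3}e^{-1/v}>0$. Hence $\varphi$ is convex and continuously differentiable on $\mathbb R$, with $0\le\varphi'\le1$. Moreover:

$$C=\{(u,v):v\le0\},\qquad S=\{(u,v):u\le v\le0\}.$$

If $x=(u,v)\in C$, then $(\min\{u,v\},v)$ lies in $S$, at distance $(u-v)_+=d_Q(Ax)$ from $x$. So (3) holds with $\tau_r=1$.

Write $x_n=(u_n,v_n)$ and start from $x_0=(1,0)\in C$. Then $x_1=(\frac34,\frac14)\notin C$. Whenever $v_n>0$:

$$(I-P_{C_{i,n}})x_n=\Big(0,\frac{\varphi(v_n)}{\varphi'(v_n)}\Big)=\Big(0,\frac{v_n^2}{1+v_n}\Big),$$

and therefore:

$$v_{n+1}=v_n-\frac{v_n^2}{4(1+v_n)}+\frac{(u_n-v_n)_+}{4}\ge\frac{v_n}{1+v_n}>0.$$

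Thus $1/v_{n+1}\le1/v_n+1$ for $n\ge1$. Since $1/v_1=4$:

$$d_S(x_n)\ge d_C(x_n)=v_n\ge\frac1{n+3}\quad\text{for all }n\ge1.$$

This disproves [6, Theorem 1] as printed.

The failure can also occur with exact projections. The next example uses the well-known slowness of projection methods at a tangency (see, for instance, [12]).

**Example 2.** Let $H_1=\mathbb R^3$, $A(u,v,s)=u-v$, $t=2$, $\alpha_1=\alpha_2=\frac12$, and:

$$c_1(u,v,s)=\sqrt{v^2+(s-1)^2}-1,\qquad c_2(u,v,s)=\sqrt{v^2+(s+1)^2}-1.$$

The sets $C_1$ and $C_2$ are solid cylinders touching along the line $C=\{(u,0,0):u\in\mathbb R\}$. On this line, $d_S(x)=u_+=d_Q(Ax)$, so (3) holds with $\tau_r=1$. Outside $C_i$ we have $c_i=d_{C_i}$, and consequently $P_{C_{i,n}}x_n=P_{C_i}x_n$ for all $n$.

Start from $x_0=(1,0,0)\in C$, so that $x_1=(\frac34,\frac14,0)$. At a point $x_n=(u_n,v_n,0)$, the two vectors $(I-P_{C_i})x_n$ are:

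$$\Big(1-\frac1{\sqrt{1+v_n^2}}\Big)(0,v_n,\mp1).$$

The third coordinate therefore remains zero. Whenever $v_n>0$:

$$v_{n+1}=v_n-\frac{v_n}{4}\Big(1-\frac1{\sqrt{1+v_n^2}}\Big)+\frac{(u_n-v_n)_+}{4}\ge\frac{v_n}{\sqrt{1+v_n^2}}>0.$$

Thus $1/v_{n+1}^2\le1/v_n^2+1$ for $n\ge1$, and:

$$d_S(x_n)\ge v_n\ge\frac1{\sqrt{n+15}}\quad\text{for all }n\ge1.$$

Example 1 satisfies the interior condition of Corollary 1(ii), and Example 2 satisfies its focusing condition. Hence neither of these two conditions can be omitted from that case.
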